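# Superlinear methods for generalized equations: sequential implicit function theorems of all orders

Claude

*Autonomous unpublished manuscript*

**Abstract** Dontchev and Rockafellar showed that the whole Newton sequence for a strongly regular generalized equation is a Lipschitz function of the parameter. We study how the iterates of other methods depend on the parameter. Consider any finite-dimensional iteration given by a fixed semialgebraic rule, which may have memory and be discontinuous. At almost every parameter where it converges superlinearly, the derivatives of all orders of the iterates converge superlinearly to the approximate derivatives of the limit. No regularity or contraction hypothesis is needed. We also treat non-algebraic data for the Broyden, PSB, DFP and BFGS methods, under their usual symmetry and definiteness assumptions, started near a strongly regular solution with a good initial matrix. For these we prove a Lipschitz theorem in Hilbert space. In finite dimensions we prove the theorem on derivatives for $C^\infty$ equations, and for amply parameterized $C^\infty$ generalized equations with semialgebraic set-valued part. Examples show that the exceptional null set cannot be removed and that linear convergence does not suffice.

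**Keywords** Generalized equations, quasi-Newton methods, superlinear convergence, implicit function theorems, automatic differentiation, semialgebraic geometry.

**Mathematics Subject Classification** 49J53, 65J15, 90C31, 90C53, 14P10

## 1 Introduction and Background

An iterative method for an equation $f(p,x)=0$ replaces the implicit function $s(p)$ by a sequence of explicit functions $x_k(p)$. Convergence theory compares the values of these functions. Sensitivity analysis needs more, namely that $x_k$ respond to changes in $p$ as $s$ does. This is not automatic. The iterates of bisection converge, but their derivatives vanish almost everywhere.

We consider this question for the generalized equation

$$f(p,x)+F(x)\ni 0, \tag{1.1}$$

where $f:P\times X\to Y$ is a function and $F:X\rightrightarrows Y$ is set-valued. For Newton's method, Dontchev and Rockafellar [12] proved that under Robinson's strong regularity [17] the entire sequence of iterates, as an element of $l_\infty(X)$, obeys the same Lipschitz estimate as $s$. A set-valued counterpart appears in [2].

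The related work in automatic differentiation begins with Gilbert [13] and Beck [4], who proved convergence of derivatives for smooth contractive iterations. Bolte, Pauwels and Vaiter obtained almost everywhere convergence of first derivatives for nonsmooth contractions [6], and studied fast smooth iterations in [7]. Closest to our subject is the paper of Griewank, Bischof, Corliss, Carle and Williamson [14]. It proves convergence of first derivatives for a class of secant methods applied to smooth equations, at parameters where the iterates are differentiable, with a rate that is in general linear.

These results use contraction properties of the method at hand. Practical superlinear methods carry matrices, trust radii and penalty parameters from step to step. They branch on tests and divide by quantities that tend to zero. Their iteration mappings are usually not contractions, and often not continuous.

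Our main result, Theorem 4.1, shows that for semialgebraic iterations none of this matters. *Superlinear convergence of the values alone forces superlinear convergence of all derivatives, to the correct limits, at almost every parameter.* The theorem makes no other assumption on the method. The solutions need not be regular or even isolated.

Such a statement is false for arbitrary methods with $C^\infty$ data, but we prove that it holds for secant methods. After introducing them in Section 2, we show in Section 3 that they satisfy the Lipschitz theorem of [12] with the same modulus. We then show, in the smooth settings of Corollary 3.5, that for almost every $p$ with a nonterminating run, every $j$ and every $\varepsilon\in(0,1)$,

$$\|D^jx_k(p)-D^js(p)\|\le \|x_k(p)-s(p)\|^{1-\varepsilon}\quad\text{for all large }k. \tag{1.2}$$

At exceptional parameters, the first derivatives of Broyden's iterates can converge only linearly and the second derivatives can be unbounded.

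Two ideas are borrowed from dynamical systems. Bounding the complexity of a $k$-fold iterate by real algebraic geometry goes back to Artin and Mazur [3]. Controlling derivatives by polynomial approximation and subdivision is Yomdin's method [18]; see Burguet [10] for a related treatment of normalized vectors.

The rest of this section collects terminology and known facts. The closed ball with center $x$ and radius $a$ is $\mathbb B_a(x)$. As in [12], $\operatorname{lip}$ is the Lipschitz modulus, and $\widehat{\operatorname{lip}}_p$ is the modulus in $p$ taken uniformly in $x$.

**Strong regularity.** Let $\bar x$ solve (1.1) for $\bar p$, and put

$$A=D_xf(\bar p,\bar x),\qquad G(x)=f(\bar p,\bar x)+A(x-\bar x)+F(x).$$

The solution is *strongly regular* if, for some $a_0>0$, the mapping $\sigma(y)=G^{-1}(y)\cap\mathbb B_{a_0}(\bar x)$ is a Lipschitz function near $0$.

**Superlinear convergence.** We say that $x_k\to s$ *superlinearly* if $\|x_k-s\|^{1/k}\to0$. The convergence is *Q-superlinear* if $\|x_{k+1}-s\|=o(\|x_k-s\|)$, which is stronger.

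**Approximate derivatives.** Let $s$ be a measurable function on $\Omega\subset\mathbb R^m$. Symmetric multilinear maps $s_1,s_2,\dots$ are its *approximate derivatives* at $p\in\Omega$ if, for every $j$ and $\delta>0$, the set of $h$ with $p+h\in\Omega$ and

$$\Big\|s(p+h)-s(p)-\sum_{i=1}^j\frac{s_ih^i}{i!}\Big\|\le\delta\|h\|^j \tag{1.3}$$

has Lebesgue density one at $0$. They are unique. If $s$ agrees with a $C^\infty$ function on a set of density one at $p$, they are the ordinary derivatives of that function.

**Semialgebraic functions.** A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. We use the Tarski–Seidenberg principle freely, together with the following facts.

**Theorem 1.1** (structure of semialgebraic sets [5]). *Every semialgebraic set is the projection of a real algebraic set. The domain of a semialgebraic function is a finite disjoint union of semialgebraic $C^\infty$ manifolds, on each of which the function is $C^\infty$.*

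**Theorem 1.2** (Milnor's bound [16]). *A subset of $\mathbb R^N$ defined by polynomial equations of degree at most $D$ has at most $D(2D-1)^{N-1}$ connected components.*

**Theorem 1.3** (Remez inequality [9]). *If $\pi$ is a polynomial of degree at most $q$ and $E\subset[0,1]^m$ has measure $|E|>0$, then $\sup_{[0,1]^m}|\pi|\le(4m/|E|)^q\sup_E|\pi|$.*

The last inequality extends to vector-valued polynomials by taking inner products.

## 2 Secant methods and their convergence

Let $X$ be a Hilbert space and let $P,Y$ be Banach spaces. Let $\mathcal L$ be a closed space of bounded linear operators from $X$ to $Y$ that contains the derivatives $D_xf(p,x)$.

**Secant method.** Given $p$, $x_0=u$ and $B_0\in\mathcal L$, find $x_{k+1}$ from

$$f(p,x_k)+B_k(x_{k+1}-x_k)+F(x_{k+1})\ni0, \tag{2.1}$$

and set

$$d_k=x_{k+1}-x_k,\qquad y_k=f(p,x_{k+1})-f(p,x_k),\qquad B_{k+1}=U(B_k,d_k,y_k). \tag{2.2}$$

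If $d_k=0$, set $B_{k+1}=B_k$.

We call the update $U$, with values in $\mathcal L$, *stable at $A$* if there are $\delta>0$ and $L\ge1$ such that:

- **(U1)** $U(B,td,ty)=U(B,d,y)$ for $t>0$.
- **(U2)** $U$ is $L$-Lipschitz on the set where $\|B-A\|\le\delta$, $\|d\|=1$ and $\|y-Ad\|\le\delta$.
- **(U3)** For each $J\in\mathcal L$ with $\|J-A\|\le\delta$ there is a norm with $L^{-1}\|\cdot\|\le\|\cdot\|_J\le L\|\cdot\|$ such that $\|U(B,d,Jd)-J\|_J\le\|B-J\|_J$ for $B,d$ as in (U2).

Product spaces carry the sum norm in Lipschitz conditions. With $w=y-Bd$, the four *classical updates* are

$$\begin{aligned}
&\text{Broyden:}&&B+\frac{wd^*}{\|d\|^2},\\
&\text{PSB:}&&B+\frac{wd^*+dw^*}{\|d\|^2}-\frac{\langle w,d\rangle\, dd^*}{\|d\|^4},\\
&\text{DFP:}&&\Big(I-\frac{yd^*}{\langle y,d\rangle}\Big)B\Big(I-\frac{dy^*}{\langle y,d\rangle}\Big)+\frac{yy^*}{\langle y,d\rangle},\\
&\text{BFGS:}&&B-\frac{Bd(Bd)^*}{\langle Bd,d\rangle}+\frac{yy^*}{\langle y,d\rangle}.
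\end{aligned}$$

For the last three we assume that $Y=X$ and that $\mathcal L$ is the space of self-adjoint operators. For the last two we also assume that $A$ is positive and boundedly invertible.

All four are then stable. Conditions (U1) and (U2) are evident. For (U3), let $y=Jd$, let $\Pi_d$ be the orthogonal projection onto $d^\perp$, and put $\tilde B=J^{-1/2}BJ^{-1/2}$ and $\Pi=\Pi_{J^{1/2}d}$. The four formulas become, in order,

$$\begin{aligned}
U-J&=(B-J)\Pi_d,& U-J&=\Pi_d(B-J)\Pi_d,\\
\tilde U-I&=\Pi(\tilde B-I)\Pi,& \tilde U^{-1}-I&=\Pi(\tilde B^{-1}-I)\Pi.
\end{aligned} \tag{2.3}$$

Use the operator norm in the first two cases and $\|B\|_J=\|\tilde B\|$ in the other two. For BFGS, the last identity shows that a bound $(1-t)I\preceq\tilde B\preceq(1+t)I$ with $t<1$ passes to $\tilde U$.

The next theorem is the bounded deterioration argument of [8], which was carried over to generalized equations in [15]; see also [1]. We prove it because we need its constants.

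**Theorem 2.1** (uniform convergence of the secant iteration). *Let $\bar x$ be a strongly regular solution for $\bar p$, let $U$ be stable at $A$, and assume that*

$$\widehat{\operatorname{lip}}_p(f;(\bar p,\bar x))+\operatorname{lip}(D_xf;(\bar p,\bar x))<\infty.$$

*Fix $\kappa>\operatorname{lip}(\sigma;0)$ and $0<\tau\le\min\{1,\delta,1/(8\kappa)\}$. For every sufficiently small $a>0$ there is $c\in(0,a]$ with the following property. If*

$$\|p-\bar p\|<c,\qquad\|u-\bar x\|<a,\qquad\|B_0-A\|<a, \tag{2.4}$$

*then (2.1)–(2.2) generate exactly one sequence in $\mathbb B_a(\bar x)$. It satisfies*

$$\|B_k-A\|\le\tau/2,\qquad\|d_{k+1}\|\le4\kappa\tau\|d_k\|, \tag{2.5}$$

*and converges to the only solution $s(p)$ of (1.1) in that ball.*

**Proof.** Choose $\nu>\widehat{\operatorname{lip}}_p(f;(\bar p,\bar x))$, $\eta>\operatorname{lip}(D_xf;(\bar p,\bar x))$, and $b_0>0$ such that $\sigma$ is $\kappa$-Lipschitz on $\mathbb B_{b_0}(0)$. Put $K_0=L^2(1+2\eta)+8L^3\eta+2\eta$. Take $a\le a_0$ so small that $\nu$ and $\eta$ are valid Lipschitz constants on $\mathbb B_a(\bar p)\times\mathbb B_a(\bar x)$ and

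$$K_0a\le\tau/2,\qquad4\tau a<b_0,\qquad2a\le\sqrt\tau.$$

Take $c\le a$ with $\nu c\le\tau a$. On these balls $\|D_xf-A\|\le2\eta a\le\tau$, so

$$r(p,x)=f(p,x)-f(\bar p,\bar x)-A(x-\bar x)$$

is $\tau$-Lipschitz in $x$.

Let $x,x'\in\mathbb B_a(\bar x)$ and $\|B-A\|\le\tau$. Then $\|r(p,x)+(B-A)(x'-x)\|\le4\tau a$. Hence the inclusion $f(p,x)+B(x'-x)+F(x')\ni0$ is equivalent to

$$x'=\sigma\big(-r(p,x)-(B-A)(x'-x)\big). \tag{2.6}$$

As a function of $x'$, the right side is a $\kappa\tau$-contraction of $\mathbb B_a(\bar x)$ into $\mathbb B_{a/2}(\bar x)$. It has a unique fixed point $\Theta(p,x,B)$, which depends continuously on $(p,x,B)$.

Suppose that $\|B_i-A\|\le\tau/2$ for $i\le k$. Then $x_1,\dots,x_{k+1}$ are determined. Subtracting consecutive instances of (2.6) gives $\|d_i\|\le\kappa\tau(2\|d_{i-1}\|+\|d_i\|)$. Thus $\|d_i\|\le4\kappa\tau\|d_{i-1}\|\le\|d_{i-1}\|/2$ for $1\le i\le k$.

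For $J=D_xf(p,x_{k+1})$ it follows that $\|y_i-Jd_i\|\le2\eta\|d_i\|^2$. By (U1)–(U3),

$$\|B_{k+1}-J\|_J\le\|B_0-J\|_J+2L^2\eta\sum_{i\le k}\|d_i\|\le L(1+2\eta)a+8L^2\eta a.$$

Hence $\|B_{k+1}-A\|\le K_0a\le\tau/2$, and (2.5) follows by induction. The sequence is Cauchy, and its limit satisfies $s=\sigma(-r(p,s))$. On $\mathbb B_a(\bar x)$ this equation is equivalent to (1.1), and its solution is unique since $\kappa\tau<1$. $\square$

**Remark 2.2.** For the classical updates in finite dimensions, the convergence is Q-superlinear, by the argument of [8]. Indeed, for $J=D_xf(p,s(p))$ the numbers $\|y_k-Jd_k\|/\|d_k\|$ are summable. Taking squared Frobenius norms in (2.3) and summing over $k$ gives $\|(B_k-J)d_k\|=o(\|d_k\|)$. Then (2.6) yields

$$(1-\kappa\tau)\|x_{k+1}-s(p)\|\le\kappa\|y_k-B_kd_k\|=o(\|d_k\|).$$

## 3 Implicit function theorems for the secant iterations

The operators $B_k$ are in general discontinuous functions of the data. This is visible in (2.3), where $\Pi_d$ has no limit as $d\to0$. The iterates are nevertheless Lipschitz. The proof weights the difference of two operators by the length of the step on which they act, a finite-difference analogue of the estimates in [14].

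**Theorem 3.1** (Lipschitz theorem for secant iterations). *Under the assumptions of Theorem 2.1, for each $\varepsilon>0$ the neighborhood (2.4) can be chosen so that the sequences generated from $(p,u,B_0)$ and $(p',u',B_0')$ satisfy, for all $k$,*

$$\|x_k-x_k'\|\le\big(\operatorname{lip}(\sigma;0)\cdot\widehat{\operatorname{lip}}_p(f;(\bar p,\bar x))+\varepsilon\big)\|p-p'\|+\varepsilon^k\big(\|u-u'\|+\|B_0-B_0'\|\big).$$

**Proof.** The letter $K$ denotes constants independent of $\tau$, $a$ and $k$. Put

$$\Delta=\|p-p'\|,\quad\alpha_k=\|x_k-x_k'\|,\quad\mu_k=\min\{\|d_k\|,\|d_k'\|\},\quad\beta_k=\mu_k\|B_k-B_k'\|.$$

By (2.6), $x_{k+1}=\sigma(g_k)$ with $g_k=-r(p,x_k)-(B_k-A)d_k$. Letting $B_k-B_k'$ act on the shorter of the two steps, we get

$$\|(B_k-A)d_k-(B_k'-A)d_k'\|\le\beta_k+\tau(\alpha_k+\alpha_{k+1}).$$

Therefore

$$\|g_k-g_k'+f(p,x_k)-f(p',x_k)\|\le\tau(2\alpha_k+\alpha_{k+1})+\beta_k. \tag{3.1}$$

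Since $\sigma$ is $\kappa$-Lipschitz,

$$\alpha_{k+1}\le(\kappa\nu+K\tau)\Delta+K\tau\alpha_k+K\beta_k. \tag{3.2}$$

Suppose $\mu_k>0$. The unit vectors along $d_k$ and $d_k'$ differ by at most $2(\alpha_k+\alpha_{k+1})/\mu_k$. Also $y_k=J_kd_k$, where $J_k$ is the mean of $D_xf(p,\cdot)$ over $[x_k,x_{k+1}]$, and $\|J_k-J_k'\|\le\eta(\Delta+\alpha_k+\alpha_{k+1})$. As $\mu_k\le1$, conditions (U1) and (U2) give

$$\mu_k\|B_{k+1}-B_{k+1}'\|\le K(\beta_k+\alpha_k+\alpha_{k+1}+\Delta).$$

By (2.5), $\mu_{k+1}\le4\kappa\tau\mu_k$. Together with (3.2) this yields

$$\beta_{k+1}\le K\tau(\beta_k+\alpha_k+\Delta). \tag{3.3}$$

The same holds if $\mu_k=0$, because then $\beta_{k+1}=0$.

For $\gamma_k=\alpha_k+\tau^{-1/2}\beta_k$, inequalities (3.2) and (3.3) give

$$\gamma_{k+1}\le(\kappa\nu+K\sqrt\tau)\Delta+K\sqrt\tau\,\gamma_k. \tag{3.4}$$

Since $\mu_0\le2a\le\sqrt\tau$, we have $\gamma_0\le\|u-u'\|+\|B_0-B_0'\|$. Choose $\kappa$ and $\nu$ close to the two moduli, then take $\tau$ small and iterate (3.4). $\square$

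We turn to derivatives. From now on all spaces are Euclidean and $P=\mathbb R^m$.

The difficulty is the normalization of the step. If one iteration reduces the error by a factor $\rho$, normalizing the new step can enlarge first derivatives by $1/\rho$. This cancels the whole superlinear gain. The next two lemmas show that, for almost every parameter, the average loss is only a constant times an arbitrarily small power of $1/\rho$.

Fix an integer $q\ge2$. Call a function $z$ *controlled* on an open cube of side $\ell$ if it is $C^\infty$ there and $\|D^iz\|\le\ell^{-i}$ for $1\le i\le q$. This property passes to subcubes and is invariant under rescaling of the cube.

**Lemma 3.2** (one normalization). *Let $v:(0,1)^m\to\mathbb R^n$ be $C^\infty$, with $\|v\|\le1$ and $\|D^iv\|\le M$ for $1\le i\le q$. Up to a null set, $\{v\ne0\}$ is a disjoint union of open cubes on which $v/\|v\|$ and $\log\|v\|$ are controlled, and*

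$$\int_{\{v\ne0\}}\Big(\frac{\|v(p)\|^{2/q}}{\ell(p)}\Big)^{1/q}dp\le C.$$

*Here $\ell(p)$ is the side of the cube containing $p$, and $C$ depends only on $m,n,q,M$.*

**Proof.** All constants below depend only on $m,n,q,M$. For $v(p)\ne0$ put

$$\mu(p)=\max\Big\{\|v(p)\|^{-1/q},\ \max_{1\le i<q}\Big(\frac{\|D^iv(p)\|}{\|v(p)\|}\Big)^{1/i}\Big\}\ge1.$$

We have $\|D^qv\|\le M\mu(p)^q\|v(p)\|$ everywhere. Taylor's formula therefore shows that, within distance $c/\mu(p)$ of $p$,

$$\|v-v(p)\|\le\tfrac12\|v(p)\|,\qquad\|D^iv\|\le C\mu(p)^i\|v(p)\|\quad(1\le i\le q).$$

By the chain rule, $v/\|v\|$ and $\log\|v\|$ are controlled on each subcube that contains $p$ and has side at most $c'/\mu(p)$, for some $c'\in(0,1]$. Take the maximal open dyadic subcubes on which $v\ne0$ and both functions are controlled. They cover almost all of $\{v\ne0\}$, and $1/\ell\le2\mu/c'$ almost everywhere. It remains to bound $\int(\|v\|^{2/q}\mu)^{1/q}$.

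For $h=1,\frac12,\frac14,\dots$ let $E_h=\{(h/2)^q<\|v\|\le h^q\}$. Divide the unit cube into cubes $Q=p_0+h(0,1)^m$. For each of them, the function $t\mapsto h^{-q}v(p_0+ht)$ has $q$-th derivative bounded by $M$. So it differs from a polynomial $\pi$ of degree less than $q$ by at most $C$ in the $C^q$ norm. Let $H=1+\sup_{[0,1]^m}\|\pi\|$.

By equivalence of norms on polynomials, $\mu\le CH/h$ on $E_h\cap Q$. Also $\|\pi\|\le C$ on the corresponding set of $t$, so Theorem 1.3 gives $|E_h\cap Q|\le CH^{-1/q}|Q|$. Hence

$$\int_{E_h\cap Q}(\|v\|^{2/q}\mu)^{1/q}\le C(hH)^{1/q}H^{-1/q}|Q|=Ch^{1/q}|Q|.$$

Sum over $Q$ and then over $h$. $\square$

**Lemma 3.3** (repeated normalization). *Let $O\subset\mathbb R^N$ and $P_0\subset\mathbb R^m$ be open. Let $V:O\to\mathbb R^n$, $T:O\times\mathbb R^n\to\mathbb R^N$ and $z_0:P_0\to\mathbb R^N$ be $C^\infty$. Define*

$$v_k=V(z_k),\qquad z_{k+1}=T(z_k,v_k/\|v_k\|),\qquad\pi_k=\prod_{i<k}\|v_i\|.$$

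*Consider the $p$ for which this recursion is defined for all $k$ and stays in a compact subset of $O$. For almost every such $p$, every $j$ and every $\varepsilon>0$, there is $C$ such that*

$$\|D^iz_k(p)\|+\|D^i\log\pi_k(p)\|\le C^k\pi_k(p)^{-\varepsilon}\qquad(1\le i\le j,\ k\ge1).$$

**Proof.** By exhausting $O$, we may restrict attention to orbits in one compact set. Multiply $V$ and $T$ by a smooth function of $z$ that has compact support in $O$ and equals one near that set. This does not change the germs of $z_k$ at the parameters concerned. Now $V$ and $T$ are globally defined, and each of their derivatives is bounded while the second argument of $T$ lies in the unit ball.

We may also assume $\|V\|\le1$, since scaling $V$ changes $\pi_k$ only by an exponential factor. Fix $q\ge\max\{2,j,2j/\varepsilon\}$. As $P_0$ is covered by countably many cubes on which $z_0$ is controlled, we work in one of them, $E_0$.

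Let $E_k=\{p\in E_0: v_0,\dots,v_{k-1}\ne0\}$. We partition almost all of $E_k$ into cubes on which $z_k$ and all $\log\|v_i\|$, $i<k$, are controlled.

Given a cube of generation $k$, rescale it to unit size. Then $v_k=V(z_k)$ satisfies the hypothesis of Lemma 3.2, with $M$ independent of $k$ and of the cube. On the subcubes supplied by that lemma, $z_k$ and $v_k/\|v_k\|$ are controlled. By the chain rule, dividing each subcube into a fixed number of equal cubes makes $z_{k+1}$ controlled. These cubes form generation $k+1$.

Let $\ell_k(p)$ be the side of the cube of generation $k$ that contains $p$. Set $w_0=1$, and on each cube $Q$ of generation $k+1$ set $w_{k+1}=w_k\inf_Q\|v_k\|$. A controlled function oscillates by at most $\sqrt m$ on its cube, so $w_k\ge e^{-k\sqrt m}\pi_k$. Since $w_k$ and $\ell_k$ are constant on cubes of generation $k$, Lemma 3.2 gives

$$\int_{E_{k+1}}\big(w_{k+1}^{2/q}/\ell_{k+1}\big)^{1/q}\le C_1\int_{E_k}\big(w_k^{2/q}/\ell_k\big)^{1/q},$$

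with $C_1$ independent of $k$. Thus $\sum_k(2C_1)^{-k}(w_k^{2/q}/\ell_k)^{1/q}$ is integrable over $\bigcap_kE_k$, and hence finite almost everywhere there. At such a point, $1/\ell_k\le C^k\pi_k^{-2/q}$ for some $C$ and all $k\ge1$. The claim follows from $\|D^iz_k\|\le\ell_k^{-i}$ and $\|D^i\log\pi_k\|\le k\ell_k^{-i}$. $\square$

In the next theorem the initial data need not be close to the solution.

**Theorem 3.4** (derivatives of secant iterations). *Let $f$ be $C^\infty$, and consider the iteration $x_{k+1}=\Theta(p,x_k,B_k)$ together with (2.2). Assume that:*

- *$\Theta$ and $U$ are $C^\infty$ on open sets $\mathcal N$ and $\mathcal U$, and $U$ and $\mathcal U$ are invariant under the scaling in (U1);*
- *$x_0$, $B_0$ and $s$ are $C^\infty$ functions of $p$ on an open set;*
- *$\Theta(p,s(p),B)=s(p)$ whenever $(p,s(p),B)\in\mathcal N$.*

*Let $\Omega$ be the set of $p$ for which $x_k(p)$ converges Q-superlinearly to $s(p)$ without reaching it, and the sequences $(p,x_k,B_k)$ and $(B_k,d_k/\|d_k\|,y_k/\|d_k\|)$ stay in compact subsets of $\mathcal N$ and $\mathcal U$. Then for almost every $p\in\Omega$, estimate (1.2) holds for every $j$ and every $\varepsilon\in(0,1)$.*

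**Proof.** We write the iteration in the form of Lemma 3.3, with state $z=(p,e,\hat e,B)$. Define

$$\Gamma(z)=\int_0^1D_x\Theta(p,s(p)+te,B)\,dt,\qquad J(z)=\int_0^1D_xf\big(p,s(p)+e+t(\Gamma(z)e-e)\big)\,dt,$$

$$V(z)=\Gamma(z)\hat e,\qquad d(z)=V(z)-\hat e,\qquad T(z,w)=\big(p,\ \Gamma(z)e,\ w,\ U(B,d(z),J(z)d(z))\big).$$

These maps are $C^\infty$ on the open set $O$ where the segment in the first integral lies in $\mathcal N$ and $(B,d(z),J(z)d(z))\in\mathcal U$.

Put $e_k=x_k-s$ and $z_k=(p,e_k,e_k/\|e_k\|,B_k)$. Whenever $z_k\in O$ and $e_{k+1}\neq0$,

$$e_{k+1}=\|e_k\|V(z_k),\qquad d_k=\|e_k\|d(z_k),\qquad y_k=J(z_k)d_k.$$

By scale invariance of $U$, it follows that $z_{k+1}=T(z_k,V(z_k)/\|V(z_k)\|)$.

Let $p\in\Omega$. The sequence $z_k$ is bounded, and each cluster point has the form $z=(p,0,\hat e,B)$ with $(p,s(p),B)\in\mathcal N$. Q-superlinear convergence gives $V(z)=0$, so $d(z)=-\hat e$. Hence $(B,d(z),J(z)d(z))$ is a cluster point of $(B_k,d_k/\|d_k\|,y_k/\|d_k\|)$ and lies in $\mathcal U$. All cluster points of $z_k$ therefore lie in $O$. So for some $k_0$, the tail $(z_k)_{k\ge k_0}$ stays in a compact subset of $O$. Moreover, $z_{k_0}$ is $C^\infty$ near $p$.

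Apply Lemma 3.3 for each of the countably many values of $k_0$. We have

$$e_{k_0+k}=\exp\big(\log\|e_{k_0}\|+\log\pi_k\big)\,\hat e_{k_0+k}.$$

A $j$-th derivative of the right side is $\|e_{k_0+k}\|$ times a sum of products of at most $j$ derivatives of the exponent and of $\hat e_{k_0+k}$. Using the lemma with $\varepsilon/(2j)$, we obtain, for almost every $p\in\Omega$ and large $k$,

$$\|D^je_k(p)\|\le C^k\|e_k(p)\|^{1-\varepsilon/2}.$$

Since $\|e_k(p)\|^{1/k}\to0$, eventually $C^k\le\|e_k(p)\|^{-\varepsilon/2}$. $\square$

Runs that reach the solution are simpler, because a $C^\infty$ function vanishes to infinite order at almost every point of its zero set. We say that the *derivatives follow the iterates* at $p$ if either (1.2) holds for all $j$ and $\varepsilon$, or the run reaches $s(p)$ and the first iterate to do so has the same derivatives at $p$ as $s$.

**Corollary 3.5.** *Let $f$ be $C^\infty$. The derivatives follow the iterates at almost every $p$ in each of the following cases.*

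(a) *The assumptions of Theorem 2.1 hold, $U$ is a classical update, the neighborhood (2.4) is sufficiently small, and $(u,B_0)$ is fixed in it. Moreover, either $F=0$, or $F$ has semialgebraic graph and the parameterization is ample, that is, $D_pf(\bar p,\bar x)$ is surjective.*

(b) *$F=0$ and $f=\nabla_x\varphi$, where $\nabla_x^2\varphi$ lies between two positive multiples of $I$. The method is BFGS from any fixed $u$ and any fixed positive definite $B_0$. The step length is the first of $1,\frac12,\frac14,\dots$ that satisfies Armijo's condition with a constant in $(0,\frac12)$. Derivatives are taken with the step lengths held fixed, as in automatic differentiation.*

**Proof.** (a) The function $\sigma$ is affine or semialgebraic. So it is $C^\infty$ off a closed null set $Z$, which is empty if $F=0$.

In the ample case, consider the functions $g_k(p)$ from the proof of Theorem 3.1 and their limit $g_\infty(p)=-r(p,s(p))$. Now $\gamma_0=0$, so (3.4) gives $\gamma_k\le K\Delta$. The right side of (3.1) is then at most $K\sqrt\tau\Delta$. Hence $g_k+D_pf(\bar p,\bar x)$ has an arbitrarily small Lipschitz constant when $\tau$ and $a$ are small, uniformly in $k\le\infty$.

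It follows that every $g_k$ is bi-Lipschitz on each slice parallel to $(\ker D_pf(\bar p,\bar x))^\perp$. These slices have the dimension of $Y$. By Fubini's theorem, almost every $p$ satisfies $g_k(p)\notin Z$ for all $k\le\infty$.

Let $\mathcal N$ be the open set where $\|p-\bar p\|<c$, $\|x-\bar x\|<a$, $\|B-A\|<\tau$, and the argument of $\sigma$ in (2.6), at $x'=\Theta(p,x,B)$, is not in $Z$. Since $\kappa\tau<1$, the classical implicit function theorem shows that $\Theta$ is $C^\infty$ on $\mathcal N$ and that $s$ is $C^\infty$ where $g_\infty\notin Z$. Let $\mathcal U$ be the set where the denominators of the update are nonzero. By (2.5) and Remark 2.2, almost every nonterminating run meets the conditions of Theorem 3.4.

(b) Under these assumptions the iterates converge Q-superlinearly, the step length is eventually $1$, and $B_k$ and $B_k^{-1}$ are bounded [11]. There are only countably many possible sequences of step lengths that are eventually $1$. For each of them, apply Theorem 3.4 to the part of the run with unit steps, taking $\Theta(p,x,B)=x-B^{-1}f(p,x)$. $\square$

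**Example 3.6** (the null set cannot be removed). Let $x=(t,z)$, $f(p,x)=(t+t^2,\ z-p)$ and $F=0$, so that $s(p)=(0,p)$. Run Broyden's method from $u=(a,0)$ and $B_0=\operatorname{diag}(1,1+c)$, where $c>0$ is small and $a>0$ is much smaller. Put $\lambda=c/(1+c)$. We show that at $p=0$ the first derivatives converge linearly with ratio $\lambda$, and the second derivatives are unbounded.

At $p=0$ we have $z_k=0$ and $B_k=\operatorname{diag}(1+t_{k-1}+t_k,\,1+c)$, where $t_{-1}=-a$ and

$$t_{k+1}=\frac{t_{k-1}t_k}{1+t_{k-1}+t_k}.$$

Thus $t_k\to0$ superlinearly, no step vanishes, and each iterate is smooth near $p=0$. By symmetry, $t_k$ is an even function of $p$.

Set $w_k=z_k-p$, and for $k\ge1$ set

$$\rho_k=\frac{t_{k+1}-t_k}{t_k-t_{k-1}},\qquad\omega_k=w_{k+1}-w_k-\rho_k(w_k-w_{k-1}).$$

Then $d_k-\rho_kd_{k-1}=(0,\omega_k)$. Apply $B_k$ to this vector, using $B_kd_k=-f(p,x_k)$ and $B_kd_{k-1}=y_{k-1}$. If $(b_k,1+c_k)$ is the second column of $B_k$, we get

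$$b_k\omega_k=t_{k-1}t_k-(1+t_{k-1}+t_k)t_{k+1},\qquad c_k\omega_k=-w_{k+1}. \tag{3.5}$$

Let $v_k=w_k'(0)$. Then $v_0=-1$, $v_1=-\lambda$, and the second identity gives

$$v_{k+1}=\lambda\big(v_k+\rho_k(0)(v_k-v_{k-1})\big).$$

For small $a$ we have $|\rho_k(0)|\le\lambda/4$ and $\rho_k(0)\to0$. By induction $v_{k+1}/v_k\in[\lambda/2,3\lambda/2]$, and then $v_{k+1}/v_k\to\lambda$. This is the first claim.

Suppose $t_k''(0)$ were bounded. Differentiating the first identity in (3.5) twice shows that $b_k'(0)v_{k+1}$ is bounded, so $b_k'(0)$ grows at most exponentially. But the update formula gives

$$b_{k+1}'(0)-b_k'(0)=\frac{t_{k+1}+t_{k+1}^2}{(t_{k+1}-t_k)^2}\,(v_{k+1}-v_k).$$

The fraction is asymptotic to $1/t_{k-2}$, while $|v_{k+1}-v_k|\ge\frac12(\lambda/2)^k$. The right side therefore grows faster than any exponential, a contradiction.

## 4 An implicit function theorem for all semialgebraic iterations

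We now drop all assumptions on the form of the method and ask instead that its operations be algebraic.

**Semialgebraic iteration.** This is a recursion

$$z_{k+1}(p)=T(z_k(p)),\qquad p\in\mathbb R^m, \tag{4.1}$$

where $z_0$ is affine in $p$ and $T:\mathbb R^N\to\mathbb R^N$ is semialgebraic, not necessarily continuous. The *iterate* $x_k$ consists of the first $n$ coordinates of $z_k$.

The other coordinates may store $p$, the counter $k$, matrices, multipliers and a fixed number of earlier iterates. They need not converge or remain bounded. Any semialgebraic initialization can be done in the first step.

A step may involve arithmetic, roots, comparisons, eigenvalue decompositions, and the solution of semialgebraic subproblems with a semialgebraic rule for ties. When $f$ and $F$ are semialgebraic, this covers the usual forms of quasi-Newton SQP with damping or skipping, trust-region methods, semismooth Newton methods and interior-point methods. An inner loop is represented by counting each trial as a step. This preserves superlinear convergence along any run in which the number of trials per iteration stays bounded.

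**Theorem 4.1** (implicit function theorem for superlinear iterations). *For a semialgebraic iteration, let $\Omega$ be the set of $p$ at which $x_k(p)$ converges superlinearly, and let $s(p)$ be the limit. For almost every $p\in\Omega$ the following hold.*

(a) *Each $x_k$ is $C^\infty$ near $p$, and for every $j$ and $\varepsilon\in(0,1)$,*

$$\|D^jx_k(p)-D^jx_{k-1}(p)\|\le\|x_k(p)-x_{k-1}(p)\|^{1-\varepsilon}\quad\text{for all large }k.$$

*In particular, $D^jx_k(p)$ converges superlinearly to a limit $s_j(p)$.*

(b) *The limits $s_1(p),s_2(p),\dots$ are the approximate derivatives of $s$ at $p$.*

**Proof.** *Step 1: counting.* Let $g:\mathbb R^N\to\mathbb R$ be semialgebraic. We claim there is $C$ such that, for every line $\Lambda\subset\mathbb R^m$, every $k\ge1$ and all closed intervals $I_0,\dots,I_k$ (points and unbounded intervals allowed), the set

$$\{p\in\Lambda:\ g(z_i(p))\in I_i,\ 0\le i\le k\} \tag{4.2}$$

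has at most $C^k$ components.

By Theorem 1.1, each condition $z_{i+1}=T(z_i)$ and each condition $\xi_i=g(z_i)$ can be written as polynomial equations in a fixed number of additional variables. The condition $\xi_i\in I_i$ needs at most two squared slack variables. Thus (4.2) is the projection of an algebraic set in $O(k)$ variables, defined by equations of bounded degree. The claim follows from Theorem 1.2.

*Step 2: the derivatives also form a semialgebraic iteration.* Enlarge the state so that $h_k=x_k-x_{k-1}$, with $h_0=0$, is a block of $z_k$. Partition $\mathbb R^N$ into semialgebraic manifolds $M_1,\dots,M_l$ on which $T$ is $C^\infty$, and let $\chi(z)$ be the index of the manifold containing $z$. Call $(\chi(z_0(p)),\dots,\chi(z_k(p)))$ the *$k$-itinerary* of $p$.

The $k$-itinerary is a semialgebraic function with finitely many values. So it is locally constant on an open set of full measure. On that set $z_0,\dots,z_{k+1}$ are $C^\infty$, and

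$$Dz_{k+1}=W(z_k)Dz_k,$$

where $W(z)$ is the derivative of $T|_{M_{\chi(z)}}$ composed with the orthogonal projection onto the tangent space. The function $W$ is semialgebraic. Hence the pairs $(z_k,Dz_k)$ agree, on open sets of full measure, with the states of one semialgebraic iteration. Repeating the construction gives the same conclusion for $(z_k,Dz_k,\dots,D^jz_k)$. The new iteration depends on $j$ but not on $k$.

*Step 3: proof of (a).* Let $\zeta_k$ be a fixed coordinate of the state of any semialgebraic iteration. Put $\omega(y)=|y|(1+\log^2|y|)$ and $\omega(0)=0$, so that $\int_{\mathbb R}dy/\omega(y)=2\pi$.

On a line, $\zeta_k$ is piecewise $C^1$, and all but finitely many of its level sets are finite. By Step 1, those finite level sets have at most $C^k$ points. Changing variables on the intervals of monotonicity gives

$$\int_{\Lambda\cap\{\zeta_k\ne0\}}\frac{|\partial_i\zeta_k|}{\omega(\zeta_k)}\le2\pi C^k$$

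for every line $\Lambda$ parallel to the $i$-th axis. By Fubini's theorem,

$$\sum_k(2C)^{-k}\,\mathbf 1_{\{\zeta_k\ne0\}}\frac{|\partial_i\zeta_k|}{\omega(\zeta_k)}$$

is locally integrable, and hence finite almost everywhere. Also $\partial_i\zeta_k=0$ almost everywhere on $\{\zeta_k=0\}$. Thus for almost every $p$,

$$|\partial_i\zeta_k(p)|\le(2C)^k\omega(\zeta_k(p))\quad\text{for all large }k. \tag{4.3}$$

By Step 2, this applies to every partial derivative of every coordinate of $h_k$. Let $p\in\Omega$ avoid the resulting countably many null sets. Put $\eta_k=\|h_k(p)\|$, so that $\eta_k^{1/k}\to0$.

Suppose one of these partial derivatives satisfies $|\zeta_k(p)|\le\eta_k^{1-\varepsilon}$ for large $k$. Since $\omega(y)\le|y|^{1-\varepsilon}$ for small $y$, (4.3) gives

$$|\partial_i\zeta_k(p)|\le(2C)^k\eta_k^{(1-\varepsilon)^2}\le\eta_k^{(1-\varepsilon)^3}\quad\text{for large }k.$$

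As $\varepsilon$ is arbitrary, (a) follows by induction on the order of the derivative.

*Step 4: proof of (b).* Fix $j$. Let $H_k$ be the block of the iteration from Step 2 that agrees with $D^{j+1}h_k$ almost everywhere. There are at most $l^{k+1}$ possible $k$-itineraries. By Step 1, there is $C\ge1$ such that, for $k\ge1$, every line is cut by at most $C^k$ points into intervals on which both the $k$-itinerary and the truth value of

$$\|H_k\|\le2^{-k} \tag{4.4}$$

are constant.

The points of the line within $(2C)^{-k}$ of a cut point have measure at most $2^{1-k}$. By the Borel–Cantelli lemma and Fubini's theorem, almost every $p$ therefore has the following property. For almost every unit vector $v$ and all large $k$, the $k$-itinerary and the truth value of (4.4) are constant on the segment

$$\{p+tv:\ |t|<R_k\},\qquad R_k=(2C)^{-k}.$$

This condition is semialgebraic in $(p,v)$ for each $k$, so the sets involved are measurable. For almost every $v$ we also have $H_k=D^{j+1}h_k$ almost everywhere on the line $p+\mathbb Rv$, for all $k$.

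Let $\theta=(2C)^{-j-1}$. The set $\Omega$ is the union of the Borel sets

$$\Omega_\nu=\{p'\in\Omega:\ \|x_k(p')-s(p')\|\le\nu\theta^k\text{ for all }k\},\qquad\nu=1,2,\dots$$

Almost every $p\in\Omega$ has the property above, satisfies (a), satisfies $H_k(p)=D^{j+1}h_k(p)$ for all $k$, and is a density point of some $\Omega_\nu$. Fix such a $p$ and a direction $v$ as above.

By (a), inequality (4.4) holds at $p$ for large $k$. So there is $k_0$ such that, for $k>k_0$, the function $t\mapsto h_k(p+tv)$ is $C^\infty$ on $|t|<R_k$, with $(j+1)$-st derivative bounded by $2^{-k}$. Now $x_k=x_{k_0}+\sum_{k_0<i\le k}h_i$, and $x_{k_0}$ is smooth near $p$. Taylor's formula gives a constant $M$ such that, for all large $k$,

$$\Big\|x_k(p+tv)-\sum_{i=0}^j\frac{D^ix_k(p)(tv)^i}{i!}\Big\|\le M|t|^{j+1}\qquad(|t|<R_k).$$

For small $t\ne0$, choose $k$ with $R_{k+1}\le|t|<R_k$. Then $\theta^k=O(|t|^{j+1})$. By superlinear convergence, $x_k(p)-s(p)$ and $D^ix_k(p)-s_i(p)$ are $O(\theta^k)$. If $p+tv\in\Omega_\nu$, the same is true of $x_k(p+tv)-s(p+tv)$. For such $t$, the left side of (1.3) with $h=tv$ is thus $O(|t|^{j+1})$.

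Consequently, for each $\delta>0$, the subset of $\Omega_\nu$ where (1.3) fails misses an initial segment of almost every ray from $p$. By dominated convergence in polar coordinates, it has density zero at $p$. Since $\Omega_\nu$ has density one at $p$, (b) follows. $\square$

**Remark.** Suppose that $f$ and $F$ are semialgebraic and that $s(p)$ is an isolated solution of (1.1). The isolated solutions form a semialgebraic set with finite fibers over $p$. They therefore lie on finitely many semialgebraic branches, each $C^\infty$ near almost every point of its domain. At almost every such $p$, the $s_j(p)$ are the ordinary derivatives of the branch through $s(p)$. When the solutions are not isolated, part (b) shows that the selection made by the method still has an approximate Taylor expansion of every order almost everywhere.

**Example 4.2** (neither hypothesis can be dropped). No fixed linear rate suffices. Given $\theta\in(0,1)$, choose an integer $l>1/\theta$ and let $T_l$ be the Chebyshev polynomial of degree $l$. Consider the polynomial iteration

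$$w_0=p,\qquad w_{k+1}=T_l(w_k),\qquad x_k=p+\theta^kw_k.$$

For $p=\cos\phi\in(-1,1)$ we have $|x_k-p|\le\theta^k$. Yet $x_k'(p)=1+(l\theta)^k\sin(l^k\phi)/\sin\phi$ is unbounded for almost every $p$.

Nor may arbitrary $C^\infty$ functions be allowed among the operations. For $y\ne0$, the function $\cos(1/y)$ is the quotient of the $C^\infty$ functions $e^{-1/y^2}\cos(1/y)$ and $e^{-1/y^2}$. With these one can generate

$$t_0=\tfrac12,\qquad t_{k+1}=t_k^2,\qquad x_k=p+t_k\cos\frac1{t_k^2p}\qquad(1<p<2).$$

The sequence $x_k$ converges superlinearly, but its derivatives are unbounded almost everywhere. In both examples we use that, when $\lambda_k\to\infty$, the sequence $\sin(\lambda_k\phi)$ tends to zero only for a null set of $\phi$. This follows from the Riemann–Lebesgue lemma.

As an illustration, consider the number of iterations needed for a sensitivity calculation in exact arithmetic. In the setting of Corollary 3.5, stop the method at the first $k$ for which $\|x_k(p)-s(p)\|\le\rho$. For almost every $p$, every $j$ and every $\varepsilon\in(0,1)$, that same iterate satisfies

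$$\|D^jx_k(p)-D^js(p)\|\le\rho^{1-\varepsilon}$$

once $\rho$ is small enough. Asymptotically, differentiating the program thus gives every derivative of the solution to the same proportion of correct digits as the solution itself, with no extra iterations. How small $\rho$ must be depends on $p$, $j$ and $\varepsilon$, and Example 3.6 shows that at an exceptional parameter no tolerance need suffice.
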